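# Gradient Transfer for Nonsmooth Neural ODEs on Sparse Random Graphs: Sharp Rates and Failure of Adjoint Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** On graphon random graphs with degree of order $d$, trajectories of Graph Neural Differential Equations (GNDEs) converge at rate $d^{-1/2}$ for every Lipschitz activation. Existing guarantees for GNDE gradients assume more smoothness and exclude ReLU. We determine how far these assumptions can be weakened. Parameter gradients converge, on average over the weights, for *every* Lipschitz activation. If the derivative of the activation has finite $p$-variation, the worst-case $L^q$ error has exact order $d^{-1/(2\max\{q,p+1\})}$. For ReLU, the mean and root-mean-square rates are therefore $d^{-1/4}$. The lower bound uses a seven-block stochastic block model and a scalar GNDE with six weights, all free to vary in a box. The graphon loss is constant on this box, yet the expected finite-graph gradient has size at least $cd^{-1/4}$ on a fixed fraction of it. We also exhibit an open set of weights on which ReLU hidden-state adjoints have no graphon limit.

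## 1 Introduction

GNDEs (Poli et al., 2019) are Neural ODEs (Chen et al., 2018) whose velocity is computed by a graph neural network (GNN). The same weights can be run on graphs of any size, so one would like to train on a small or sparse sample. For this to reproduce training on the limiting graphon, gradients must transfer as well as predictions.

Yan, Wang and Tang (2026) study this question for $n$-node graphon random graphs with sparsity $\alpha_n$ and degree scale $d=\alpha_nn$. At fixed weights, and up to logarithms, their Theorems 3–5 give the following bounds.

| Quantity | Assumption on the activation $\sigma$ | Error |
|---|---|---|
| Trajectory | $\sigma$ Lipschitz | $d^{-1/2}$ |
| Hidden-state adjoint | also $\sigma'$ Lipschitz | $d^{-1/2}$ |
| Parameter gradient | also $\sigma$ twice differentiable | $(\alpha_n\sqrt n)^{-1}$ |

Only the first row covers ReLU. One might expect its kink to matter only at exceptional weights, so that the rate $d^{-1/2}$ would return once the error is averaged over the weights. We show that this is false, and we find the correct rate.

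**Contributions.** We measure the error in the gradient of the loss in $L^q$ over a box of parameters.

- **Convergence without smoothness.** Parameter gradients converge for every Lipschitz activation (Theorem 1). Finite $p$-variation of $\sigma'$ gives an explicit rate (Theorem 2). Neither result needs continuity of the graphon or logarithmic degree.
- **Matching lower bounds.** The rate is optimal for every $p$ and $q$, and ReLU attains it for $p=1$ (Theorems 3 and 4). No rate holds for all Lipschitz activations, and uniform convergence fails for ReLU. All weights of the network vary freely in these examples.
- **Failure of adjoint convergence.** For ReLU, no function of the latent position approximates the hidden-state adjoint, on an open set of weights (Theorem 5). On average over the weights, parameter gradients thus need *less* regularity than hidden-state gradients.
- **Training.** Noisy gradient descent transfers. However, sampling can create a persistent spurious local minimizer in an objective whose graphon limit is strongly convex (Corollaries 6 and 7).

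**Related work.**

*1) Transferability.* Forward bounds for GNNs were proved by Ruiz et al. (2020) and Keriven et al. (2020). Cerviño et al. (2021) compare graph and graphon gradients assuming that $\sigma'$ is Lipschitz. The closest work is Yan et al. (2026), whose model we use.

*2) Nonsmooth gradients.* Gao et al. (2025) study the role of activation smoothness in Neural ODE training. Marx and Pauwels (2022), building on Bolte and Pauwels (2021), justify the adjoint method for a fixed path-differentiable ODE. For independent samples, Davis and Drusvyatskiy (2022) prove graphical convergence rates for subgradients of weakly convex losses. Tian and Royset (2025) use accumulating kinks to refute uniform laws of large numbers for subdifferentials. Our example also uses many kinks, but it bounds a bias, and does so on a set of weights whose measure does not shrink.

*3) Composition operators.* The upper bounds rest on three classical ideas: continuity of composition on Sobolev spaces (Marcus and Mizel, 1979), its boundedness on primitives of functions of finite $p$-variation (Bourdaud et al., 2006), and Gagliardo–Nirenberg interpolation. We prove the forms we need and propagate them through the GNDE with constants independent of the graph.

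**Organization.** Sections 2 and 3 fix the setting. Sections 4 and 5 state the upper and lower bounds, and Section 6 treats training. All proofs are in the appendices.

## 2 Notation and Preliminaries

### 2.1 Graphs and graphons

Let $P$ be a probability measure on $I=[0,1]$ and let $W:I^2\to[0,1]$ be symmetric and measurable. Draw $u_1,\dots,u_n$ independently from $P$. Join each pair $i<j$ independently with probability $\alpha_nW(u_i,u_j)$, where $\alpha_n\in(0,1]$. Throughout,
$$d:=\alpha_nn\ge1,\qquad \varepsilon:=d^{-1/2}.$$
Let $\mathbf W$ be the adjacency matrix and $D_i$ the degrees. Put $\mathbf L_{ij}=\mathbf W_{ij}/\sqrt{D_iD_j}$, with $0/0=0$. This matrix has nonnegative entries and spectral norm at most one. Its graphon counterpart is
$$(\mathcal Lf)(u)=\int\frac{W(u,v)f(v)}{\sqrt{d_P(u)d_P(v)}}\,dP(v),\qquad d_P(u)=\int W(u,v)\,dP(v).$$
We write $(\mathcal Sf)_i=f(u_i)$, $\|X\|_n=n^{-1/2}\|X\|_{\mathrm F}$ and $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$.

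### 2.2 Function spaces

Parameters range over a compact Euclidean box $\Theta$ with nonempty interior. The norm $\|\cdot\|_q$ is that of $L^q(\Theta)$ for normalized Lebesgue measure. For $1\le p<\infty$, the $p$-variation of a function of one variable is
$$V_p(g)=\sup_{x_0<\dots<x_m}\Big(\sum_k|g(x_k)-g(x_{k-1})|^p\Big)^{1/p}.$$

## 3 Graph Neural Differential Equations

### 3.1 Formulation

Given filters $h^{(\ell)}_k(t,\theta)\in\mathbb R^{F\times F}$ and features $Z:I\to\mathbb R^{1\times F}$, the GNDE on $[0,T]$ is
$$\dot X=X^{(L)},\qquad X(0)=\mathcal SZ,$$
where
$$X^{(0)}=X,\qquad \widetilde X^{(\ell)}=\sum_{k=0}^{K-1}\mathbf L^kX^{(\ell-1)}h_k^{(\ell)},\qquad X^{(\ell)}=\sigma(\widetilde X^{(\ell)}).$$
The Graphon-NDE has $\mathcal L$ in place of $\mathbf L$ and initial value $Z$. We denote its solution by $\mathcal X$. The two losses are
$$J_n(\theta)=\frac1n\sum_i\phi(u_i,X_i(T)),\qquad J(\theta)=\int\phi(u,\mathcal X(u,T))\,dP(u).$$
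We assume the following, with all functions measurable.

- **H0.** The filters and their $\theta$-gradients are Lipschitz on $[0,T]\times\Theta$.
- **H1.** The activation $\sigma$ is $L_\sigma$-Lipschitz and $\sigma(0)=0$.
- **H2.** The features $Z$ are bounded and $d_P\ge c_{\min}>0$.
- **H3.** The functions $\phi(u,0)$ and $\nabla_x\phi(u,0)$ are bounded, and $\nabla_x\phi(u,\cdot)$ is Lipschitz uniformly in $u$.

### 3.2 Gradients

Fix any bounded Borel version of $\sigma'$. Let $\mathcal D_X$ and $\mathcal D_\theta$ be the transposed Jacobians of the velocity, computed formally by the chain rule. The hidden-state adjoint solves
$$\dot A=-\mathcal D_XA,\qquad A_i(T)=\nabla_x\phi(u_i,X_i(T)).$$
Both losses are Lipschitz in $\theta$. We show in Appendix B that, for almost every $\theta$,
$$\nabla J_n(\theta)=\frac1n\int_0^T\mathcal D_\theta A(t)\,dt. \tag{1}$$
Thus $\nabla J_n$ is the time integral of the adjoint parameter gradient, which is the quantity used to update $\theta$.

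## 4 Convergence Analysis: Upper Bounds

The regularity that suffices for trajectories already suffices for parameter gradients.

**Theorem 1** (Proof in Appendix D). *Suppose that H0–H3 hold. For every $q\in[1,\infty)$,*
$$\mathbb E\|\nabla J_n-\nabla J\|_q^q\to0\qquad\text{as }d\to\infty.$$

A rate follows from control of the oscillation of $\sigma'$. Continuity of $\sigma'$ is not needed.

**Theorem 2** (Proof in Appendix D). *Suppose in addition that some version of $\sigma'$ has $V_p(\sigma')<\infty$. For every $q\in[1,\infty)$,*
$$\big(\mathbb E\|\nabla J_n-\nabla J\|_q^q\big)^{1/q}\le C\,d^{-1/(2\max\{q,\,p+1\})}. \tag{2}$$
*The constant is independent of $n$ and $\alpha_n$. It depends on $W$, $Z$ and $\sigma$ only through $c_{\min}$, $\sup|Z|$, $L_\sigma$ and $V_p(\sigma')$.*

ReLU, leaky ReLU and hard tanh all have $p=1$, so for $q\le2$ the bound is $Cd^{-1/4}$. The losses themselves converge uniformly at rate $d^{-1/2}$ (Proposition 11). The next section shows that this loss of a square root cannot be avoided.

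## 5 Convergence Analysis: Lower Bounds

### 5.1 The example

Let $P$ be uniform, and split $I$ into seven equal intervals $S_1,R_1,U,B,R_2,S_2,Q$. Let $W$ be the step graphon whose values are the entries of the symmetric stochastic matrix $M$ below.

| $M$ | $S_1$ | $R_1$ | $U$ | $B$ | $R_2$ | $S_2$ | $Q$ | mean of $Z$ | $\mathcal LZ$ |
|---|---|---|---|---|---|---|---|---|---|
| $S_1$ | 1/2 | 1/2 | 0 | 0 | 0 | 0 | 0 | 1 | 1 |
| $R_1$ | 1/2 | 0 | 1/2 | 0 | 0 | 0 | 0 | 1 | 1/2 |
| $U$ | 0 | 1/2 | 0 | 1/2 | 0 | 0 | 0 | 0 | 0 |
| $B$ | 0 | 0 | 1/2 | 0 | 1/4 | 0 | 1/4 | −1 | 1/2 |
| $R_2$ | 0 | 0 | 0 | 1/4 | 1/4 | 1/2 | 0 | 1 | 1/2 |
| $S_2$ | 0 | 0 | 0 | 0 | 1/2 | 1/2 | 0 | 1 | 1 |
| $Q$ | 0 | 0 | 0 | 1/4 | 0 | 0 | 3/4 | 1 | 1/2 |

Here $d_P\equiv1/7$, and $\mathcal L$ applies $M$ to the vector of block means. The scalar feature $Z$ has the listed means and is constant on each block other than $S_1$ and $S_2$.

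Take $T=1$, $F=1$, $K=2$ and $L=3$. Layer $\ell$ is the time-independent map $x\mapsto\sigma(a_\ell x+b_\ell\mathbf Lx)$. The parameter is the full list of weights,
$$(a_1,b_1,a_2,b_2,a_3,b_3)\in\Theta=[1,1.1]\times[-5,-3.3]\times[1,2]^2\times[-13,-12]\times[1,2].$$
The loss is the squared error on one labelled block, $\phi(u,x)=\frac12x^2\mathbf 1_Q(u)$. The graphon, features and filters satisfy all the assumptions of Yan et al. (2026).

In this section $c>0$ and $d_0$ are absolute constants. Theorems 3 and 4 allow any $n$ and $\alpha_n$ with $d\ge d_0$, including dense graphs.

### 5.2 Parameter gradients

**Theorem 3** (ReLU, proof in Appendix F). *Let $\sigma(x)=x^+$ in the example.*

*(a) For each $d\ge d_0$ there is a feature $Z$ with $|Z|\le10$ such that $J$ is constant on $\Theta$, while*
$$|\mathbb E\nabla J_n(\theta)|\ge c\,d^{-1/4}$$
*on a subset of $\Theta$ of normalized measure at least $c$.*

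*(b) There is a single feature $Z$ with $|Z|\le10$ such that $J$ is constant and, for all $d\ge d_0$ and $q\in[1,\infty]$,*
$$\|\mathbb E\nabla J_n\|_q\ge c\max\big\{d^{-1/(2q)},\ d^{-1/4}(\log d)^{-2}\big\}.$$

By Jensen's inequality, these are lower bounds for the left side of (2). They concern the bias, so averaging over independently sampled graphs does not help. The case $q=\infty$ rules out uniform convergence.

The mechanism is as follows. The source blocks $S_1,S_2$ produce two signals that depend on $\lambda=-b_1/a_1$. These signals move $U$ and $B$ at constant speeds. The *same* first layer is then applied to the new state, and at $U$ it subtracts a multiple of $\lambda$ times one signal from the other. We choose the features so that this difference almost cancels for all weights at once. What remains is a sawtooth in $\lambda$ with about $d^{1/4}$ teeth, each of depth about $d^{-1/2}$.

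On the graphon the sawtooth is never positive, so ReLU erases it. On a sampled graph, noise lifts it above zero near every peak. The expected loss therefore oscillates $d^{1/4}$ times with amplitude $d^{-1/2}$.

Placing the sawtooth in the activation settles the remaining cases.

**Theorem 4** (Rougher activations, proof in Appendix F). *There is a feature $Z$ with $|Z|\le10$ for which the following hold. In both parts $\sigma$ is nondecreasing and $2$-Lipschitz, $\sigma(0)=0$, and $J$ is constant.*

*(a) For each $p\ge1$ and $d\ge d_0$, there is such a $\sigma$ with $V_p(\sigma')\le5$ and $\|\mathbb E\nabla J_n\|_1\ge c\,d^{-1/(2p+2)}$.*

*(b) If $\alpha_nn\to\infty$ and $0<\omega_n\to0$, there is a single such $\sigma$ with $\limsup_n\|\mathbb E\nabla J_n\|_1/\omega_n=\infty$.*

Theorem 4(a) matches (2) for $q\le p+1$, and Theorem 3(b) matches it for $q\ge p+1$. Hence (2) is optimal for every $p$ and $q$.

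These are worst-case statements for the architecture of Yan et al., which has no additive biases. We do not know whether the lower bounds persist when independent biases are added to the parameters.

### 5.3 Hidden-state gradients

**Theorem 5** (Proof in Appendix G). *On the same graphon, let $Z$ be constant on every block, with the listed means. Use the one-layer equation $\dot X=(a_1X+b_1\mathbf LX)^+$ and the loss $\phi(u,x)=x\mathbf 1_U(u)$. Assign any value to $\sigma'(0)$, and suppose $d/\log n\to\infty$. Then, for every $(a_1,b_1)\in[1,1.1]\times[-5,-3.3]$,*
$$\liminf_{n\to\infty}\ \inf_{\mathcal A}\ \mathbb E\|A(0)-\mathcal S\mathcal A\|_n^2\ge c,$$
*where the infimum is over all bounded measurable $\mathcal A:I\to\mathbb R$.*

Theorem 2 applies to this system. Its parameter gradients therefore converge, although the adjoint from which they are computed has no graphon limit.

## 6 Consequences for Training

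Mean-square control over the weights is enough for training with injected noise.

**Corollary 6** (Proof in Appendix G). *Assume H0–H3 and $V_1(\sigma')<\infty$, and extend the gradients by zero outside $\Theta$. Run a fixed number of steps of*
$$\theta_{k+1}=\theta_k-\eta\nabla J_n(\theta_k)+\tau\xi_k,$$
*where $\eta,\tau>0$ are fixed, the $\xi_k$ are independent standard Gaussians, and $\theta_0$ has a bounded density. Given the graph, compare the law of the trajectory with the law obtained using $J$. Their expected total variation distance is at most $Cd^{-1/4}$.*

Local minimizers, on the other hand, need not transfer.

**Corollary 7** (Proof in Appendix G). *In the example of Theorem 3(b), there are $\gamma,r>0$ and an interior point $\theta^*$ with the following property. The objective $J+\gamma|\theta-\theta^*|^2$ is strongly convex with minimizer $\theta^*$. For every sufficiently large $d$, the objective $\mathbb EJ_n+\gamma|\theta-\theta^*|^2$ has a local minimizer on $\Theta$ at distance at least $r$ from $\theta^*$.*

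## A Notation Conventions

A *segment* $\Gamma$ is the intersection of $\Theta$ with a line parallel to a coordinate axis. For functions of $\theta$, a prime denotes differentiation along $\Gamma$.

For Lipschitz $f$, we compute $V_p(f')$ over the points of differentiability. Equivalently, it is the supremum of $(\sum_k|s_k-s_{k-1}|^p)^{1/p}$, where the $s_k$ are chord slopes of $f$ over ordered disjoint intervals. Averaging gives one inequality and shrinking the chords gives the other. In particular, discarding a null set of points does not change $V_p(f')$.

We use the seminorms
$$|f|_\infty=\sup_\Theta|f|,\qquad |f|_{\rm Lip}=\sup_\Gamma|f|+\|f'\|_{L^\infty(\Gamma)},$$
$$|f|_{(p)}=|f|_{\rm Lip}+V_p(f'),\qquad |f|_{\rm TV}=\int_\Gamma|f'|.$$
Each is a countable supremum of seminorms that involve finitely many values of $f$. Each is therefore lower semicontinuous under pointwise limits and satisfies Minkowski's integral inequality.

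For any of these seminorms $|\cdot|_*$, and a matrix $X$ of functions of $\theta$, put
$$\|X\|_{n,*}=\Big(\frac1n\sum_{i,j}|X_{ij}|_*^2\Big)^{1/2},\qquad \mathcal N_*(X)=\big(\mathbb E\|X\|_{n,*}^2\big)^{1/2}.$$
Because $\mathbf L$ has nonnegative entries and norm at most one,
$$\|\mathbf LX\|_{n,*}\le\|X\|_{n,*}. \tag{3}$$

We also use the chain rule of Serrin and Varberg (1969): if $\sigma$ and $f$ are Lipschitz functions of one variable, then $(\sigma\circ f)'=\sigma'(f)f'$ almost everywhere, for any finite version of $\sigma'$.

## B Boundedness and Regularity in the Parameters

The first lemma is a homogeneous form of the composition estimate of Bourdaud et al. (2006).

**Lemma 8.** *If H1 holds and $V_p(\sigma')<\infty$, then $|\sigma\circ f|_{(p)}\le C|f|_{(p)}$.*

*Proof.* Only the variation term needs an argument. Work on the full-measure set where the chain rule holds, and take $x_0<\dots<x_m$ in it. The $k$-th increment of $\sigma'(f)f'$ is at most
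$$\sup|\sigma'|\,|f'(x_k)-f'(x_{k-1})|+\Delta_k,\qquad \Delta_k=|f'(x_k)|\,|\sigma'(f(x_k))-\sigma'(f(x_{k-1}))|.$$
It remains to bound $\sum_k\Delta_k^p$.

Call step $k$ *regular* if $f'$ has a constant strict sign on $[x_{k-1},x_k]$. On any interval that contains an irregular step, $\sup|f'|\le\operatorname{osc}f'$. The irregular steps therefore contribute at most $(2\sup|\sigma'|)^pV_p(f')^p$.

On a maximal run of regular steps $f$ is monotone, so the run contributes at most $V_p(\sigma')^p\sup_{\rm run}|f'|^p$. Extend every run except the last by the irregular step that follows it. The extended runs do not overlap. Hence
$$\sum_{\rm runs}\sup_{\rm run}|f'|^p\le V_p(f')^p+\|f'\|_{L^\infty}^p.\qquad\square$$

**Proposition 9.** *Assume H0–H3. Let $*$ be $\infty$ or $\rm Lip$, or $(p)$ if $V_p(\sigma')<\infty$. Uniformly over graphs, latent positions, segments, times and layers,*
$$\|X^{(\ell)}(t)\|_{n,*}+\sup_u|\mathcal X^{(\ell)}(u,t)|_*+|J_n|_*+|J|_*\le C.$$
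*The pre-activations satisfy the same bounds.*

*Proof.* We have $V_p(fg)\le\sup|f|\,V_p(g)+\sup|g|\,V_p(f)$. Together with H0, this shows that multiplication by a filter coefficient is bounded for $|\cdot|_*$. Composition with $\sigma$ is bounded by H1 or Lemma 8, and $\mathbf L$ is bounded by (3). Thus each layer multiplies $\|\cdot\|_{n,*}$ by at most a constant.

The Picard iterates $X_{[m]}$ consequently satisfy
$$\|X_{[m+1]}(t)\|_{n,*}\le C+C\int_0^t\|X_{[m]}(s)\|_{n,*}\,ds.$$
They are bounded by $Ce^{Ct}$, and lower semicontinuity passes this bound to $X$. The graphon argument is the same with $\sup_u|\cdot|_*$, since the kernel of $\mathcal L$ is at most $1/c_{\min}$.

Finally, H3 and the product estimate give $|\phi(u,f)|_*\le C(1+|f|_*^2)$. This bounds the losses. $\square$

*Proof of (1).* Fix a segment and put $Y(t)=\int_0^t(X^{(L)})'(s)\,ds$. For each $t$, we have $Y(t)=X'(t)$ at almost every $\theta$. By the chain rule and Fubini's theorem, for almost every $\theta$ the function $Y$ solves the formally linearized equation, with $Y(0)=0$ and $Y(T)=X'(T)$. Integrating the time derivative of $\langle A,Y\rangle$ gives the corresponding coordinate of (1). $\square$

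## C Infinite-node Convergence of Trajectories and Losses

We need the forward estimate of Yan et al. (2026) uniformly in $\theta$ and in mean square.

**Lemma 10.** *Let $f(u,\theta)$ be bounded by $1$ and $1$-Lipschitz in $\theta$. For each fixed $k$,*
$$\mathcal N_\infty(\mathbf L^k\mathcal Sf-\mathcal S\mathcal L^kf)\le C\varepsilon,\qquad \mathbb E\Big|\frac1n\sum_if(u_i,\cdot)-\int f\,dP\Big|_\infty\le Cn^{-1/2}.$$

*Proof.* Suppose $g_1,\dots,g_m$ are bounded by $1$ and $1$-Lipschitz on $\Theta$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives, for independent uniform signs $\varsigma_j$,
$$\mathbb E\Big|\sum_{j=1}^m\varsigma_jg_j\Big|_\infty^2\le Cm. \tag{4}$$
Symmetrization yields the second claim.

For the first claim, let $r_i^2=D_i/(d\,d_P(u_i))$, $\mathbf R=\operatorname{diag}(r_i)$ and $\widehat{\mathbf L}=\mathbf R\mathbf L\mathbf R$. Given $u_i$, the degree $D_i$ is binomial with parameters $n-1$ and $\alpha_nd_P(u_i)$. Hence $\mathbb E(1-r_i^2)^2\le C/d$.

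For $x=\mathcal Sf$ we have
$$(\mathbf L-\widehat{\mathbf L})x=\mathbf L(1-\mathbf R)x+(1-\mathbf R)\mathbf L\mathbf Rx,\qquad |(\mathbf L\mathbf Rx)_i|_\infty\le r_i/\sqrt{c_{\min}}.$$
Since $|1-r|\max\{1,r\}\le|1-r^2|$, inequality (3) gives $\mathcal N_\infty((\mathbf L-\widehat{\mathbf L})x)\le C\varepsilon$.

Given $u_i$, the sum
$$(\widehat{\mathbf L}x)_i=\frac1d\sum_{j\ne i}\frac{\mathbf W_{ij}f(u_j,\theta)}{\sqrt{d_P(u_i)d_P(u_j)}}$$
has independent terms and mean $(1-1/n)\mathcal Lf(u_i,\theta)$. At most $D_i$ terms are nonzero. By symmetrization and (4), the supremum of the centered sum has second moment at most $C\,\mathbb ED_i/d^2\le C/d$. This proves the case $k=1$.

The general case follows from (3) and the identity
$$\mathbf L^k\mathcal S-\mathcal S\mathcal L^k=\sum_{j<k}\mathbf L^j(\mathbf L\mathcal S-\mathcal S\mathcal L)\mathcal L^{k-1-j}.\qquad\square$$

**Proposition 11.** *Under H0–H3, $\mathcal N_\infty(X^{(\ell)}(t)-\mathcal S\mathcal X^{(\ell)}(t))\le C\varepsilon$ for all $t$ and $\ell$. The same holds for pre-activations, and $\mathbb E|J_n-J|_\infty\le C\varepsilon$.*

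*Proof.* Call the first quantity $e_\ell(t)$. By (3), Proposition 9 and Lemma 10, the pre-activation error in layer $\ell$ is at most $Ce_{\ell-1}+C\varepsilon$. By H1, $e_\ell$ satisfies a bound of the same form. Since $e_0(t)\le\int_0^te_L$, Grönwall's inequality proves the first two claims.

Put $\bar J_n=n^{-1}\sum_i\phi(u_i,\mathcal X(u_i,T))$. By H3 and Cauchy–Schwarz, $\mathbb E|J_n-\bar J_n|_\infty\le Ce_0(T)$. By Lemma 10, $\mathbb E|\bar J_n-J|_\infty\le Cn^{-1/2}\le C\varepsilon$. $\square$

## D Infinite-node Convergence of Parameter Gradients

**Lemma 12.** *For Lipschitz $g$ on a segment $\Gamma$,*
$$\int_\Gamma|g'|^{p+1}\le3^{p+1}\sup_\Gamma|g|\,\big(V_p(g')^p+\|g'\|_{L^\infty}^p\big).$$

*Proof.* Moving averages do not increase the right side. By Fatou's lemma we may therefore assume $g\in C^1$. Let $\eta=\sup|g|>0$.

Cut $\Gamma$ into consecutive intervals $H$ with $|H|\operatorname{osc}_Hg'=\eta$, allowing "$\le$" for the last one. On each of them,
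$$\sup_H|g'|\le\operatorname{osc}_Hg'+2\eta/|H|\le3\eta/|H|.$$
Thus $\int_H|g'|^{p+1}\le3\eta\sup_H|g'|^p$. On every interval except the last, $\sup_H|g'|\le3\operatorname{osc}_Hg'$. Summing over $H$ proves the claim. $\square$

**Proof of Theorem 2.** Apply Lemma 12 to $J_n-J$ on every segment, using Proposition 9. Integrating over segments and summing over coordinates gives
$$\|\nabla J_n-\nabla J\|_{p+1}^{p+1}\le C|J_n-J|_\infty.$$
Proposition 11 now proves (2) for $q=p+1$. Jensen's inequality covers smaller $q$, and the uniform bound on the gradients covers larger $q$. $\square$

For Theorem 1 we need a form of Marcus–Mizel continuity whose leading term is linear, so that Grönwall's inequality applies. Let $\Pi_N$ denote averaging over $N$ equal subintervals of $\Gamma$.

**Lemma 13.** *Assume H1. If $g$ is Lipschitz and $|f|_{\rm Lip}\le R$, then*
$$|\sigma(g)-\sigma(f)|_{\rm TV}\le5L_\sigma|g-f|_{\rm TV}+8L_\sigma\int_\Gamma|f'-\Pi_Nf'|+\frac2N+C_{N,R}\sup_\Gamma|g-f|.$$

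*Proof.* Write $\sigma'=\varphi+\psi$, where $\varphi$ is locally Lipschitz, $|\varphi|\le L_\sigma$, $|\psi|\le2L_\sigma$ and $\int_{\mathbb R}|\psi|\le N^{-2}$. Then
$$\int|\varphi(g)g'-\varphi(f)f'|\le L_\sigma|g-f|_{\rm TV}+C_{N,R}\sup|g-f|.$$

On each subinterval let $\varsigma\in\{\pm1\}$ be a sign of the constant $\Pi_Nf'$. There $|g'|\le\varsigma g'+2|g'-\Pi_Nf'|$. By change of variables, the integral of $|\psi(g)|\varsigma g'$ over the subinterval is at most $N^{-2}$. Therefore
$$\int|\psi(g)g'|\le\frac1N+4L_\sigma\int|g'-\Pi_Nf'|.$$
The same bound holds with $f$ in place of $g$. Adding the three estimates proves the lemma. $\square$

**Proof of Theorem 1.** Fix $\Gamma$, and let $\eta_\ell(t)=\mathcal N_{\rm TV}(X^{(\ell)}-\mathcal S\mathcal X^{(\ell)})$. This is bounded by Proposition 9.

For each fixed $\theta$, apply Lemma 10 to the bounded function $(\mathcal X^{(\ell-1)})'(\cdot,t,\theta)$, and then integrate over $\Gamma$. With (3), the product rule and Proposition 11, this bounds the $\mathcal N_{\rm TV}$-error of the $\ell$-th pre-activation by $C\eta_{\ell-1}+C\varepsilon$. Lemma 13 then gives
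$$\eta_\ell(t)\le C\eta_{\ell-1}(t)+C\beta_N(t)+C_N\varepsilon,$$
where $C$ is independent of $N$ and
$$\beta_N(t)=\frac1N+\sum_\ell\Big(\int\big\|(1-\Pi_N)(\widetilde{\mathcal X}^{(\ell)})'(u,t)\big\|_{L^1(\Gamma)}^2\,dP(u)\Big)^{1/2}.$$

The functions $\beta_N$ are uniformly bounded and tend to zero pointwise. Since $\eta_0(t)\le\int_0^t\eta_L$, Grönwall's inequality gives
$$\eta_0(T)\le C\int_0^T\beta_N+C_N\varepsilon.$$
Letting $d\to\infty$ and then $N\to\infty$ shows that $\eta_0(T)\to0$.

By H3 and Cauchy–Schwarz, $\mathbb E|J_n-\bar J_n|_{\rm TV}\le C(\eta_0(T)+\varepsilon)$. A variance bound gives $\mathbb E|\bar J_n-J|_{\rm TV}\le Cn^{-1/2}$. Dominated convergence over segments proves the case $q=1$, and boundedness of the gradients gives every finite $q$. $\square$

## E Analysis of the Example

Write $a=a_1$, $b=b_1$ and $\lambda=-b/a\in[3,5]$. On the graph, let $w$ be the first pre-activation and let $y,z,V$ be the three layer outputs. Bars denote their graphon counterparts. We identify a block with the set of nodes sampled from it.

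### E.1 Features and activation

Take consecutive intervals $I_k$ of lengths $l_k$, starting at $x_0$, with $\sum_k l_k\le1/2$. The *sawtooth at $x_0$* with slopes $r_k>0$ equals $-r_k\operatorname{dist}(x,\partial I_k)$ on $I_k$ and vanishes elsewhere. Its derivative has $p$-variation at most $4(\sum_k r_k^p)^{1/p}$, since each half of a tooth enters at most two nonzero increments.

Put $\delta=1/40$. We use two types of pairs $(s,\rho)$.

- **Type I.** The function $s$ is a sawtooth at $3.5$ with $\sum_k r_k\le\delta/4$, and $\rho=0$.
- **Type II.** The function $\rho$ is a sawtooth at $6$ with all $r_k\le1$, and $s=0$.

The activation is $\sigma(x)=x^++\rho(x)$, which is ReLU in type I. It is nondecreasing and $2$-Lipschitz, and it equals $x^+$ for $x\le6$. It also satisfies
$$x^+/2\le\sigma(x)\le x^+,\qquad x^+-\sigma(x)\le x^2. \tag{5}$$

For $\lambda\in[3,5]$, let $v(\lambda)\le\delta$ be the total variation of $s'$ on $[\lambda,5]$. Define
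$$\Phi(\lambda)=2\delta+\int_\lambda^5(v+2\delta),\qquad \Psi_1=\Phi+s,\qquad \Psi_2=4\Phi/\lambda.$$

**Lemma 14.** *Let $\zeta_1=10$ and $\zeta_2=6$. There are probability measures $\mu_j$ on $[0,5]\cup\{\zeta_j\}$ with mean $1$ such that*
$$\int(x-\lambda)^+d\mu_j(x)=\Psi_j(\lambda)\qquad(3\le\lambda\le5).$$
*Moreover, $\mu_1(\{10\})=1/100$.*

*Proof.* Both $-v$ and $s'-v$ are nondecreasing, so $\Phi$ and $\Psi_1$ are convex. The function $\Psi_2$ is a product of positive, decreasing, convex functions, so it is convex too. Direct estimates give $0<\Psi_j\le11\delta$ and $-8\delta\le\Psi_j'<0$. At $\lambda=5$,
$$(\Psi_1,\Psi_1')=(2\delta,-2\delta),\qquad(\Psi_2,\Psi_2')=(1.6\delta,-1.92\delta).$$

Extend $\Psi_j$ by $1-\lambda$ for $\lambda\le0$, by zero for $\lambda\ge\zeta_j$, and by linear interpolation on $[0,3]$ and $[5,\zeta_j]$. The extension is convex, by the displayed values and the inequality $(1-11\delta)/3\ge8\delta$.

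Take $\mu_j=\Psi_j''$. It has mass $1$ and mean $\Psi_j(0)=1$, and $\mu_1(\{10\})=2\delta/5$. $\square$

We let $Z$ have law $\mu_j$ on $S_j$. Then $|Z|\le10$ and $L_\sigma\le2$ for every choice of $(s,\rho)$. The constants in Lemma 10 and Proposition 11 are therefore absolute.

### E.2 The graphon solution

Define
$$\chi(\theta)=a\,s(\lambda)+\rho(10a+b)/100\le0.$$

**Proposition 15.** *For all $\theta\in\Theta$ and $t\in[0,1]$,*
$$\bar w=\tfrac14ab_2b_3\,t\,\chi(\theta)\ \text{ on }U,\qquad \bar w\le-\tfrac12\ \text{ on }R_1\cup B\cup R_2\cup Q.$$
*The second pre-activation vanishes on $U\cup B\cup Q$. On $Q$ we have $\mathcal X=1$, so $J\equiv1/14$.*

*Proof.* Put $m_j=\int\sigma(a(x-\lambda))\,d\mu_j(x)$. Only the atom at $10$ can reach the support of $\rho$. Hence
$$m_1=a\Phi(\lambda)+\chi(\theta),\qquad m_2=4a\Phi(\lambda)/\lambda,\qquad 0\le m_j<1/3.$$
We claim that
$$\mathcal X(t)=Z+t(v_U\mathbf 1_U+v_B\mathbf 1_B),\qquad v_U=\tfrac14b_2b_3m_1,\quad v_B=\tfrac18b_2b_3m_2.$$
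By uniqueness, it suffices to evaluate the velocity along this path.

*First layer.* Here $\bar w=a(\mathcal X-\lambda\mathcal L\mathcal X)$. On $S_j$ this equals $a(Z-\lambda)$. On $R_1,B,R_2,Q$ we have $\mathcal X\le1$ and $\mathcal L\mathcal X\ge1/2$, so $\bar w\le-1/2$. On $U$,
$$\bar w=at\,(v_U-\lambda v_B/2)=\tfrac14ab_2b_3t\,(m_1-\lambda m_2/4)=\tfrac14ab_2b_3t\,\chi\le0.$$
Thus $\bar y$ is supported on $S_1\cup S_2$ and has mean $m_j$ on $S_j$.

*Second layer.* On $R_j$ we get $\bar z=b_2m_j/2$. On $S_j$ we get $\bar z\ge b_2m_j/2$, with mean at most $3m_j$. On the other blocks the pre-activation is zero.

*Third layer.* On $S_j\cup R_j$ we have $\bar z\ge m_j/2$ and $\mathcal L\bar z\le3m_j$. Therefore
$$a_3\bar z+b_3\mathcal L\bar z\le-6m_j+6m_j=0,$$
and these blocks do not move. On $U$, $B$ and $Q$ the pre-activations are $v_U$, $v_B$ and $0$, and $\sigma$ leaves these values unchanged. $\square$

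### E.3 The sampled graph

We first show that the initial noise on $U$ has order $\varepsilon$ and takes both signs.

**Lemma 16.** *Let $\nu=(\mathbf L\mathcal SZ)_1$. Given $u_1=u\in U$, the law of $\nu$ does not depend on $u$ or on the values of $Z$ on $S_1\cup S_2$. For $d\ge d_0$, each of the events $\{\nu\ge\varepsilon\}$ and $\{\nu\le-\varepsilon\}$ has conditional probability at least $c$.*

*Proof.* The first statement holds because $W$ is a step function and all neighbors of $U$ lie in $R_1\cup B$, where $Z=\pm1$.

Condition on $u_1\in U$ and let $d\to\infty$. Let $\mathcal F$ be generated by all positions and all edges that avoid node $1$. Let $D_j^-$ be the degree of $j$ after node $1$ is deleted. Then
$$\xi:=\sqrt{D_1}\,\nu=\sum_{j\in R_1\cup B}\mathbf W_{1j}c_j,\qquad c_j=Z(u_j)(D_j^-+1)^{-1/2}.$$
Given $\mathcal F$, the variables $\mathbf W_{1j}$ in this sum are independent Bernoulli$(\alpha_n/2)$.

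Given $u_j$, the degree $D_j^-$ is binomial with parameters $n-2$ and $\alpha_n/7$. So $d/(D_j^-+1)\to7$ in probability. The convergence also holds in $L^1$, because
$$\mathbb E\frac1{(D_j^-+1)(D_j^-+2)}\le\frac{49}{n(n-1)\alpha_n^2}.$$
It follows that $\frac{\alpha_n}2\sum_jc_j^2\to1$ and $\alpha_n\sum_j|c_j|^3\to0$ in probability.

With probability tending to one, the conditional variance of $\xi$ thus lies in $[1/3,2]$. By the Berry–Esseen theorem, the conditional law of $\xi$ approaches the Gaussian law with the same mean and variance.

It remains to control that mean. Since $\mathcal LZ=0$ on $U$, Lemma 10 gives $\mathbb E\nu^2\le C/d$. Also $\mathbb P(D_1>d)\to0$, so $\xi$ is tight. By Chebyshev's inequality, $\xi-\mathbb E[\xi\mid\mathcal F]$ is tight as well. Hence $|\mathbb E[\xi\mid\mathcal F]|\le C$ with probability at least $1/2$.

Consequently $\mathbb P(\xi\ge1)$ and $\mathbb P(\xi\le-1)$ are bounded below. Intersecting these events with $\{D_1\le d\}$ completes the proof. $\square$

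Let $G=\mathbb EJ_n-J$. The next proposition shows that $G$ detects the sawtooth that the graphon loss ignores.

**Proposition 17.** *There are absolute constants $c_0,\Lambda,d_0>0$ such that, for $d\ge d_0$,*
$$G(\theta)\ge2c_0\varepsilon\ \text{ if }\chi(\theta)=0,\qquad G(\theta)\le c_0\varepsilon\ \text{ if }\chi(\theta)\le-\Lambda\varepsilon.$$

*Proof.* For a block $H$, write $[x]_H=\mathbb E\langle\mathbf 1_H,x\rangle_n$. Let $e=w-\mathcal S\bar w$. By Propositions 11 and 15, each of the following has mean squared $\|\cdot\|_n$-norm $\mathcal O(\varepsilon^2)$, uniformly in $t$ and $\theta$:

- the vector $e$;
- the restriction of $y$ to $U\cup B\cup R_2\cup Q$;
- the restrictions of $z$ and of its pre-activation to $B\cup Q$;
- the restriction of $X-\mathcal SZ$ to $Q$.

*Step 1: the leading term of $G$.* Let $N(H)$ be the union of the blocks adjacent to $H$. Both $\mathbf L\mathbf 1_H$ and $\mathcal S\mathcal L\mathbf 1_H$ vanish outside $N(H)$. Symmetry of $\mathbf L$, Lemma 10 and Cauchy–Schwarz give, for any random vector $x$,
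$$\Big|[\mathbf Lx]_H-\sum_{H'}M_{HH'}[x]_{H'}\Big|\le C\varepsilon\,\big(\mathbb E\|\mathbf 1_{N(H)}x\|_n^2\big)^{1/2}. \tag{6}$$

On $B$, $R_2$ and $Q$ we have $0\le y_i\le(e_i-\frac12)^+\le e_i^2$. So $[y]_H=\mathcal O(\varepsilon^2)$ for these three blocks.

The second pre-activation $a_2y+b_2\mathbf Ly$ is nonnegative. Hence (5) and (6) yield
$$[z]_Q=\mathcal O(\varepsilon^2),\qquad[z]_B=\tfrac12b_2[y]_U+\mathcal O(\varepsilon^2).$$

Next, $|V_i-b_3(\mathbf Lz)_i|\le26z_i+4(\mathbf Lz)_i^2$ and $\|\mathbf 1_Q\mathbf Lz\|_n\le\|\mathbf 1_{B\cup Q}z\|_n$. Another application of (6) gives
$$[V]_Q=\tfrac14b_3[z]_B+\mathcal O(\varepsilon^2).$$

On $Q$ we have $X_i(1)=1+\int_0^1V_i\,dt$. Expanding the square in the loss, we obtain
$$G(\theta)=\frac{b_2b_3}8\int_0^1[y(t)]_U\,dt+\mathcal O(\varepsilon^2). \tag{7}$$

*Step 2: the case $\chi=0$.* On $U$ we now have $y=\sigma(e)$ and $e(0)=b\,\mathbf L\mathcal SZ$. Lemma 16 and (5) give $[y(0)]_U\ge c\varepsilon$. Moreover,
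$$\dot e=(a+b\mathbf L)V-\mathcal S(a+b\mathcal L)\bar V,$$
so $\mathbb E\|\dot e\|_n\le C\varepsilon$ by Lemma 10 and Proposition 11. Hence $[y(t)]_U\ge(c-Ct)^+\varepsilon$. Inserting this in (7) gives the first claim and fixes $c_0$.

*Step 3: the case $\chi\le-\Lambda\varepsilon$.* On $U$,
$$y_i\le(e_i-t\Lambda\varepsilon/4)^+\le\min\Big\{|e_i|,\ \frac{e_i^2}{t\Lambda\varepsilon}\Big\}.$$
Use the first bound for $t\le\Lambda^{-1/2}$ and the second afterwards. The integral in (7) is then at most $C\varepsilon\Lambda^{-1/2}$. Choosing $\Lambda$ and then $d_0$ large proves the second claim. $\square$

## F Lower Bounds for Parameter Gradients

**Lemma 18.** *Let $\Lambda_1=200\Lambda$. For a sawtooth of either type, $d\ge d_0$ and $1\le q<\infty$,*
$$\|\mathbb E\nabla J_n\|_q^q\ge c^q\,\varepsilon\sum_{k:\ r_kl_k\ge\Lambda_1\varepsilon}r_k^{q-1}. \tag{8}$$

*Proof.* The losses are uniformly Lipschitz and $J$ is constant, so $\mathbb E\nabla J_n=\nabla G$ almost everywhere.

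Fix every weight except $b$. As a function of $b$, $\chi$ is a sawtooth, possibly reflected. It lies in $[-4a,-3.5a]$ for type I and in $[6-10a,6.5-10a]$ for type II. Both intervals are contained in $[-5,-3.3]$. Its $k$-th tooth has length at least $l_k$ and slope at least $r_k/100$.

Suppose $r_kl_k\ge\Lambda_1\varepsilon$. Move from an endpoint of this tooth towards its middle by the distance $100\Lambda\varepsilon/r_k\le l_k/2$. Then $\chi$ falls from $0$ to at most $-\Lambda\varepsilon$. By Proposition 17, $G$ falls by at least $c_0\varepsilon$. By Hölder's inequality, the integral of $|\partial_bG|^q$ over this stretch is at least
$$(c_0\varepsilon)^q(100\Lambda\varepsilon/r_k)^{1-q}.$$
Sum over the teeth and integrate over the other five weights. $\square$

**Proof of Theorem 3.** We use type I.

(a) Take $N=\lfloor(\delta/(8\Lambda_1\varepsilon))^{1/2}\rfloor$ teeth, with $l_k=1/(2N)$ and $r_k=\delta/(4N)$. All of them count in (8), so $\|\nabla G\|_1\ge c\varepsilon N\ge c'd^{-1/4}$. Theorem 2 and Jensen's inequality give $\|\nabla G\|_2\le Cd^{-1/4}$, with $C$ absolute. By the Paley–Zygmund inequality, $|\nabla G|\ge\frac12c'd^{-1/4}$ on a set of measure at least $(c'/2C)^2$.

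(b) Take $l_k=r_k=\kappa/(k\log^2(k+1))$ for all $k\ge1$, with $\kappa$ small enough that their sum is at most $\delta/4$. At least $c\varepsilon^{-1/2}(\log d)^{-2}$ teeth count in (8). This gives the logarithmic bound for $q=1$, and hence for all $q$. The first tooth alone gives $\|\nabla G\|_q\ge cr_1\varepsilon^{1/q}$. Letting $q\to\infty$ covers the endpoint. $\square$

**Proof of Theorem 4.** We use type II, for which $Z$ is fixed.

(a) Take $N=\lfloor(2\Lambda_1\varepsilon)^{-p/(p+1)}\rfloor$ teeth, with $l_k=1/(2N)$ and $r_k=N^{-1/p}$. Then $V_p(\sigma')\le5$. All teeth count in (8), so $\|\nabla G\|_1\ge c\varepsilon N\ge c'\varepsilon^{1/(p+1)}$.

(b) Choose $n_j\to\infty$, with corresponding values $\varepsilon_j$, such that $\omega_{n_j}\le4^{-j}$ and $\Lambda_1\varepsilon_j\le2^{-j-1}$. For each $j$, include $\lfloor2^{-j-1}/(\Lambda_1\varepsilon_j)\rfloor$ teeth of length $\Lambda_1\varepsilon_j$ and slope $1$. The total length is at most $1/2$. At $n=n_j$, inequality (8) gives $\|\nabla G\|_1\ge c2^{-j}\ge c2^j\omega_{n_j}$. $\square$

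## G Hidden-State Gradients and Training

**Proof of Theorem 5.** By Chernoff's inequality and a union bound, the following holds with probability tending to one: every node in a block $H$ has $(1+o(1))\,d\,M_{HH'}/7$ neighbors in each block $H'$.

On this event, the row sums of $\mathbf L$ are at most $2$. Moreover $w(0)=(a+b\mathbf L)\mathcal SZ$ is uniformly $o(1)$ on $U$ and at most $-1/3$ elsewhere. There are no edges inside $U$, so the solution is
$$X_i(t)=w_i(0)^+\,\frac{e^{at}-1}a\ \text{ on }U,\qquad X_i(t)=Z(u_i)\ \text{ elsewhere}.$$
Indeed, along this path the pre-activations outside $U$ change by $o(1)$ and stay negative, while those in $U$ keep their signs.

The adjoint equation is $\dot A=-(a+b\mathbf L)(\sigma'(w)\odot A)$, with $A(1)=\mathbf 1_U$. On $U$ it reduces to $\dot A_i=-a\sigma'(w_i)A_i$. Thus $A_i(0)=e^a$ if $w_i(0)>0$, and $A_i(0)=1$ if $w_i(0)<0$.

By Lemma 16, given $u_1=u\in U$, each of these two values has probability at least $c-o(1)$, uniformly in $u$. The number $\mathcal A(u)$ differs from one of them by at least $(e-1)/2$. The claim follows from exchangeability, since
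$$\mathbb E\|A(0)-\mathcal S\mathcal A\|_n^2=\mathbb E\big(A_1(0)-\mathcal A(u_1)\big)^2.\qquad\square$$

**Proof of Corollary 6.** Because of the Gaussian noise, every iterate has a density bounded independently of the graph. Given the graph, the chain rule for relative entropy bounds the divergence between the two trajectory laws by
$$\frac{\eta^2}{2\tau^2}\sum_k\mathbb E_{\theta_k}|\nabla J_n(\theta_k)-\nabla J(\theta_k)|^2\le C\|\nabla J_n-\nabla J\|_2^2.$$
Pinsker's inequality and Theorem 2 complete the proof. $\square$

**Proof of Corollary 7.** Choose an interior point $\theta^*$ with $\lambda(\theta^*)=3.4$. Let $\Theta_+=\{\theta\in\Theta:\lambda\ge3.5\}$ and $r=\operatorname{dist}(\theta^*,\Theta_+)>0$. The first assertion holds because $J$ is constant.

Let $\theta_n$ minimize $G+\gamma|\theta-\theta^*|^2$ over the compact set $\Theta_+$. Suppose $\lambda(\theta_n)=3.5$, so that $\chi(\theta_n)=0$. For large $d$, decreasing $b$ by $\Lambda\varepsilon/r_1$ stays in $\Theta_+$ and makes $\chi=-\Lambda\varepsilon$. By Proposition 17, this lowers $G$ by at least $c_0\varepsilon$. It raises the penalty by at most $2\gamma\operatorname{diam}(\Theta)\Lambda\varepsilon/r_1$.

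For a small fixed $\gamma$, this contradicts minimality. Hence $\lambda(\theta_n)>3.5$, so $\theta_n$ is a local minimizer on $\Theta$ with $|\theta_n-\theta^*|\ge r$. $\square$
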